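# Violation-Free Optimization with Coupling Constraints in Anonymous Networks: A Converse Theorem, the Attainable Cost and the Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems with separable cost and coupling constraints. We consider deterministic, synchronous, anonymous algorithms that start from a locally feasible point and must stay feasible on undirected networks of every size. We first prove a converse theorem: at each round, any such algorithm satisfies the local constraints of the RSDD method of Notarnicola and Notarstefano with zero relaxation, for edge variables that depend only on the messages sent over each edge. We then identify the best cost that can be guaranteed on time-varying networks that may contain passive relays. It is the optimal cost when there is one coupling constraint. With two constraints it can be the initial cost, even under Slater's condition, so that constraint violation is unavoidable. Finally, suppose that the starting point has margin $\zeta>0$ and that there are at least two constraints. On $B$-connected networks of bounded degree with $N$ agents and $B\ge2$, with unrestricted messages, accuracy $\varepsilon$ takes $\Theta(BN^2\zeta^{-1}\log(1/\varepsilon))$ rounds.

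## 1. Introduction

Agents that share limited resources often have to minimize a sum of private costs while their total consumption stays below a bound. When the iterates are applied to a plant, or the computation is stopped at a deadline, this coupling constraint must hold along the way and not only in the limit.

Distributed methods for general convex problems of this kind are usually feasible only asymptotically. Falsone et al. (2017) combine dual decomposition with primal averaging on time-varying graphs. Notarnicola and Notarstefano (2017, 2020) introduce the Relaxation and Successive Distributed Decomposition method (RSDD), in which agent $i$ faces the constraint

$$g_i(x_i)+\sum_{j\in\mathcal N_i}(\lambda_{ij}-\lambda_{ji})\preceq\rho_i .\tag{1}$$

With $\rho_i=0$, summing (1) gives feasibility at every iteration. They observe that their scheme may then fail to be implementable, and they therefore allow a penalized violation $\rho_i$. Camisa et al. (2021) extend the relaxed scheme to random graphs.

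Violation-free methods need more structure. Xiao and Boyd (2006) and, on time-varying graphs, Lakshmanan and de Farias (2008) treat smooth allocation problems. Wu et al. (2023) use barriers on a fixed graph and reach a neighborhood of the optimum. Liu et al. (2024) converge exactly on a fixed graph under a rank condition. When that condition fails they return to the relaxation and lose feasibility (their Remark 2).

All these violation-free methods pass budget along edges. It is natural to ask whether some other mechanism could do better, and whether the relaxation can always be avoided. The lower bounds we know do not answer this, because they fix the form of the algorithm. They concern memoryless smooth averaging (Olshevsky and Tsitsiklis, 2011), load balancing by matchings (Dinitz et al., 2017), or first-order schemes with no feasibility requirement (Yarmoshik et al., 2024).

The contribution of this paper is to answer both questions for all deterministic anonymous algorithms whose feasibility does not rely on knowing the network size. Memory, messages and local computation are unrestricted.

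- **Structure.** Every such algorithm satisfies (1) with $\rho_i=0$, where $\lambda_{ij}$ is a function of the messages exchanged by $i$ and $j$. This holds even if feasibility is required only on fixed connected graphs and only at one deadline (Theorem 3.1).
- **Attainable cost.** On time-varying networks that may contain passive relays, the best cost that can be guaranteed is the value of an explicit convex program. With two coupling constraints it can exceed the optimum under Slater's condition (Theorem 4.4).
- **Optimal time.** With initial margin $\zeta>0$, at least two constraints, bounded degrees and connectivity windows of length $B\ge2$, the optimal time is $\Theta(BN^2\zeta^{-1}\log(1/\varepsilon))$ (Theorem 4.5). Without the feasibility requirement, $4BN$ rounds suffice by a result of Di Luna and Viglietta (2022). Our upper bound comes from a simple scheme that makes any reference algorithm violation-free (Theorem 4.3).

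Several ideas have precedents elsewhere. Conserved sums in cellular automata have local currents (Hattori and Takesue, 1991). Graph coverings are a standard tool for anonymous networks (Angluin, 1980), and our gluing step resembles constructions of Bowen (2003) and Elek (2010). The obstruction with two constraints is akin to the failure of barter without money (Ostroy and Starr, 1974).

Section 2 describes the model. Section 3 proves the converse theorem and two obstructions. Section 4 gives the algorithm and the matching results. Section 5 shows which features of the model cause the obstructions.

## 2. Distributed Optimization Set-up and Preliminaries

### 2.1 Distributed optimization set-up

The agents have to solve

$$\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subj. to}\quad x_i\in X_i,\qquad \sum_{i=1}^N g_i(x_i)\preceq 0,\tag{2}$$

where $g_i:\mathbb R^{n_i}\to\mathbb R^S$ has components $g_{is}$. The optimal cost is $f^\star$.

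**Assumption 2.1.** Each $X_i$ is nonempty, compact and convex. The functions $f_i$ and $g_{is}$ are convex on $\mathbb R^{n_i}$, and are normalized so that $0\le f_i\le1$ and $\|g_i\|_\infty\le1$ on $X_i$.

**Assumption 2.2.** Agent $i$ knows a point $\bar x_i\in X_i$ with $g_i(\bar x_i)\preceq0$.

Any feasible start takes this form after the $g_i$ are shifted by constants that sum to zero. We call $(f_i,g_i,X_i,\bar x_i)$ the *datum* of agent $i$. The *margin* is the largest $\zeta\ge0$ with $\sum_i g_i(\bar x_i)\preceq-N\zeta\mathbf 1$.

A *network* is a finite simple undirected graph in which each link is active in some set of rounds $t=1,2,\dots$. Each agent has a datum and labels its links with distinct, arbitrary port numbers. In round $t$ it sees which of its ports are active, sends a message through each of them, and receives the message sent from the other end. It then outputs $x_i(t)\in X_i$. An agent is unaware of a port until that port is first active.

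An *algorithm* is a deterministic rule, the same for all agents. It computes messages and outputs from $t$, the agent's datum and the agent's observations so far. This is a time-varying version of the anonymous model of Hendrickx et al. (2011), with unlimited memory. The error is

$$\operatorname{err}(t)=\frac1N\Big(\sum_i f_i(x_i(t))-f^\star\Big).$$

**Definition 2.3.** Let $\rho\ge0$. An algorithm is *$\rho$-safe at round $T$* on a class of networks if $\sum_i g_i(x_i(T))\preceq N\rho\mathbf 1$ on every network of the class, for all data and port numbers. It is *violation-free* on the class if it is $0$-safe at every round.

Our classes contain networks of unbounded size. An algorithm may be tuned to particular values of $N$, $\zeta$ or $T$, but it must remain safe when its guesses about the instance are wrong.

Group the rounds into consecutive *windows* of length $B$. A network is *$B$-connected* if the links active during each window form a connected graph on all the agents. It has *degree at most $\Delta$* if no agent has more than $\Delta$ active links in a round.

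For $B\ge2$, let $\mathcal M_B$ be the class of networks with the following property. Each agent has exactly one active port in each of the first two rounds of every window, these two ports differ, and no port is active in the other rounds. The links of a window then form disjoint cycles. The class $\mathcal R_B\subset\mathcal M_B$ of *rewired rings* consists of the networks with a single cycle in every window. These are $B$-connected and have degree at most one.

### 2.2 Preliminaries on lifts and averaging

Consider a network, for the moment allowing parallel links, and a prime $p$. Orient each link and give it a value $a\in\mathbb Z_p$. The *lift* has agents $(i,l)$ with $l\in\mathbb Z_p$. A link from $i$ to $j$ with value $a$ gives links from $(i,l)$ to $(j,l+a)$. Data, ports and active rounds are inherited. By induction on the rounds, $(i,l)$ makes the same observations as $i$. If parallel links are oriented alike and have distinct values, the lift is a simple graph.

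Let $\deg_i(t)$ be the number of active ports of agent $i$. On active links put

$$W_{ij}(t)=\frac1{2\max\{\deg_i(t),\deg_j(t)\}}.$$

Set the other off-diagonal entries to zero, and choose the diagonal so that rows sum to one. Then $W(t)$ is symmetric and doubly stochastic, its diagonal entries are at least $1/2$, and its eigenvalues lie in $[0,1]$. Write $J=\mathbf 1\mathbf 1^\top/N$, and let $\|\cdot\|_\infty$ denote the maximum absolute row sum.

**Lemma 2.4.** On a $B$-connected network of degree at most $\Delta$, let $\kappa=129\Delta BN^2$. Every product $\Psi$ of $r\ge0$ consecutive matrices $W(t)$ satisfies $\|\Psi-J\|_\infty\le4\cdot2^{-r/\kappa}$.

*Proof.* A row of $\Psi$ is obtained by applying the matrices, in reverse order, to a probability vector $p$. Each step decreases $v=\|p\|_2^2-1/N$ by at least

$$p^\top(I-W)p\ge\frac1{2\Delta}\sum_{\text{active links }\{i,j\}}(p_i-p_j)^2 .$$

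We use the cut argument of Nedić et al. (2009). Sort the entries at the start of a window as $p_1\ge\dots\ge p_N$. Until a link crosses the cut after position $l$, the values on its two sides stay $\ge p_l$ and $\le p_{l+1}$, respectively. Charge the cut to a link that crosses it first. The difference across that link in that round is at least the sum of the gaps charged to it. Hence the window decreases $v$ by at least $\frac1{2\Delta}\sum_l(p_l-p_{l+1})^2$.

Suppose $v>0$ and let $l=\min\{N,\lceil2/v\rceil\}$. Then $p_1\ge v+1/N$ and $p_l\le1/l\le v/2+1/N$. By Cauchy–Schwarz, the sum of squared gaps is at least $(v/2)^2/(l-1)\ge v^3/8$. So each window increases $v^{-2}$ by at least $1/(8\Delta)$.

Any $\kappa$ consecutive rounds contain $128\Delta N^2$ full windows. After them $v\le1/(4N)$, and so $\|\Psi-J\|_\infty\le1/2$. The claim follows from $(\Psi-J)(\Psi'-J)=\Psi\Psi'-J$ and the trivial bound $\|\Psi-J\|_\infty\le2$. ∎

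**Proposition 2.5** (Di Luna and Viglietta, 2022). There is a deterministic anonymous algorithm, using no network parameters, with the following property. If the links active in any $B'$ consecutive rounds form a connected graph, then from round $2B'N$ on every agent outputs each input present in the network together with the fraction of agents holding it.

We use the data as inputs, and on a $B$-connected network we take $B'=2B$. By convexity, (2) has a solution in which agents with equal data make equal decisions. Such a solution can be selected from the fractions by a common rule. Thus, if violations are allowed, (2) is solved exactly from round $4BN$ on. We call this algorithm the *exact reference*.

## 3. Towards a Violation-Free Algorithm

In this section we determine what any violation-free algorithm must look like, and then what it cannot do.

### 3.1 A duality argument over all networks

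Fix a deadline $T$. The *transcript* $\tau_{ij}$ lists the rounds up to $T$ in which link $\{i,j\}$ is active, with the messages that $i$ sends and receives on it. Exchanging sent and received messages turns $\tau$ into its reverse $\bar\tau$, so $\tau_{ji}=\bar\tau_{ij}$. Let $\mathcal N_i$ be the set of agents that $i$ has met by round $T$.

The *pattern* of an agent records which of its ports are active in which rounds up to $T$. A class is *local* if it consists of all networks whose patterns belong to a given set. Fixed graphs form a local class, and so do arbitrary time-varying graphs and $\mathcal M_B$.

**Theorem 3.1.** An algorithm is $\rho$-safe at round $T$ on a local class if and only if there is a map $\lambda$ from transcripts to $\mathbb R^S$ such that every agent of every network in the class satisfies

$$g_i(x_i(T))+\sum_{j\in\mathcal N_i}\big(\lambda(\tau_{ij})-\lambda(\tau_{ji})\big)\preceq\rho\mathbf 1.\tag{3}$$

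*Proof.* Summing (3) over the agents proves sufficiency. For necessity we treat each component $s$ separately.

A *history* $h$ consists of a datum and a transcript for each port, as observed by some agent in some network of the class. It determines that agent's output, and hence the number $y(h)=g_{is}(x_i(T))-\rho$. Let $V$ be the real vector space with one basis vector $[\tau]$ for each transcript, and put

$$\beta(h)=\sum_{\text{ports of }h}\big([\tau]-[\bar\tau]\big).$$

We claim that, for finitely supported coefficients $c_h\ge0$,

$$\sum_h c_h\beta(h)=0\quad\Longrightarrow\quad\sum_h c_h\,y(h)\le0.\tag{4}$$

On a fixed finite set of histories, the solutions of the left-hand side form a rational polyhedral cone. Such a cone is generated by integer vectors, so we may assume that the $c_h$ are integers.

Take two sets of agents $U$ and $U'$. In each set, assign the history $h$ to $c_h$ agents. The hypothesis says that, for every $\tau$, the ports of $U$ with transcript $\tau$ are as many as the ports of $U'$ with transcript $\bar\tau$. Join them by a bijection, and activate each new link in the rounds listed in $\tau$.

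Run the algorithm on this bipartite multigraph. Suppose that all agents have observed their assigned histories before round $t$. Each history comes from an actual execution, so in round $t$ each agent sends the messages that its history prescribes. By the way the ports were joined, it also receives the prescribed messages. By induction, all the assigned histories are realized.

A simple lift with $p$ sheets has the same histories, so it belongs to the class. Safety on this lift gives $2p\sum_hc_hy(h)\le0$, which proves (4).

Let $C$ be the convex cone generated by the vectors $\beta(h)$. In any network these vectors sum to zero, so $-\beta(h)\in C$ for every $h$. Thus $C$ is a subspace. For $w\in C$ define

$$\pi(w)=\inf\Big\{-\sum_hc_hy(h)\ :\ c\ge0\text{ finitely supported},\ \sum_hc_h\beta(h)=w\Big\}.$$

Adding a fixed representation of $-w$ and using (4) shows that $\pi(w)>-\infty$. Also $\pi(0)=0$, and $\pi$ is subadditive and positively homogeneous. By the Hahn–Banach theorem there is a linear functional $\ell\le\pi$ on $C$. Extend it linearly to $V$ and set $\lambda_s(\tau)=\ell([\tau])$. Then $\ell(\beta(h))\le\pi(\beta(h))\le-y(h)$, which is component $s$ of (3). ∎

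**Remark 3.2.** Safety on fixed connected graphs implies safety on all fixed graphs, by summing over components. So the theorem covers the setting in which RSDD was introduced. Replacing $x_i(T)$ with a minimizer of $f_i$ over $X_i$ subject to (3) preserves safety and cannot increase the cost. Nothing is therefore lost by using local problems of the RSDD form. The map $\lambda$ may depend on $T$, and we claim no regularity for it. When there are finitely many histories, it solves a finite system of linear inequalities.

### 3.2 Budgets on rewired rings

The class $\mathcal R_B$ is not local, since connectivity is a global property. The next lemma removes this difficulty. In the proofs of this section we assume $T=kB$. This loses nothing, because the agents can hold $x_i(T)$ until the end of window $k=\lceil T/B\rceil$.

**Lemma 3.3.** An algorithm that is $\rho$-safe at round $T$ on $\mathcal R_B$ is $\rho$-safe at round $T$ on $\mathcal M_B$.

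*Proof.* Take a network in $\mathcal M_B$ with $N$ agents and a prime $p>kN$. Give its links independent uniform values in $\mathbb Z_p$. The signed sum around a given cycle vanishes with probability $1/p$, and the $k$ windows contain at most $kN$ cycles. So some choice makes all these sums nonzero. Each cycle then lifts to a single cycle, and each window of the lift has at most $N/4$ cycles.

In a window with $r\ge2$ cycles, choose one second-round contact $\{u_l,v_l\}$ in each cycle. Replace these contacts by $\{v_l,u_{l+1}\}$, with indices modulo $r$. Use the existing link if there is one, and a link with unused ports otherwise. Doing this in every window gives a rewired ring with $pN$ agents.

Let $a_t$ be the number of agents whose observations up to round $t$ differ from those in the lift. In one round at most $N$ agents change partner, and each agent has at most one partner. Hence $a_t\le2a_{t-1}+N$, and $a_T\le2^TN$. Safety on the rewired ring gives, for the outputs of the original network,

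$$p\sum_i g_i(x_i(T))\preceq\big(pN\rho+2^{T+1}N\big)\mathbf 1 .$$

Divide by $p$ and let $p\to\infty$. ∎

**Lemma 3.4.** Let an algorithm be $\rho$-safe at round $T$ on $\mathcal R_B$. On every network of $\mathcal M_B$ there are *budgets* $b_i(t)\in\mathbb R^S$, for $0\le t\le T$, that depend only on the first $t$ rounds and have the following properties.

- **(B1)** $b_i(0)=\rho\mathbf 1$. Each round preserves the sum of the budgets of two partners. Rounds with no active links change no budget.
- **(B2)** For all $i$ and $t$ there is $x\in X_i$ with $g_i(x)\preceq b_i(t)$. For $t=T$ one can take $x=x_i(T)$.

*Proof.* Lemma 3.3 and Theorem 3.1 give a map $\lambda$ for $\mathcal M_B$. Let $\tau^t_{ij}$ be the transcript of the first $t$ rounds. Summing over the agents that $i$ has met by round $t$, put

$$b_i(t)=\rho\mathbf 1-\sum_j\big(\lambda(\tau^t_{ij})-\lambda(\tau^t_{ji})\big).$$

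Property (B1) is immediate, and (B2) for $t=T$ is (3).

For $t<T$, let $r$ be the number of remaining rounds in which links are active. Take copies of the first $t$ rounds of the network, indexed by $\{0,1\}^r$. In the $l$-th remaining active round, join each agent to its own copy whose index differs in coordinate $l$. Use a new port number that depends only on $l$.

The resulting network is in $\mathcal M_B$. By induction, all copies of an agent make the same observations. Each new link therefore has $\tau=\bar\tau$ and contributes zero to (3). Each old link has final transcript $\tau_{ij}^t$. So (3), applied to this network, says that the final output $x$ of a copy of $i$ satisfies $g_i(x)\preceq b_i(t)$. ∎

Thus feasibility at one deadline forces a conserved, locally feasible allocation at all earlier times, whether or not the algorithm stores one.

### 3.3 Two obstructions

**Definition 3.5.** A set $K\subseteq\{1,\dots,S\}$ is *locked* if, for every $i$ and every $x\in X_i$,

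$$g_{is}(x)\le0\ \ \forall s\in K\quad\Longrightarrow\quad g_{is}(x)=0\ \ \forall s\in K.$$

No agent can release a resource in a locked set without consuming another resource in that set. A union of locked sets is locked, so there is a largest one, $K^\star$, possibly empty. Let $f^\dagger$ be the optimal cost of (2) with the additional local constraints

$$g_{is}(x_i)\le0\qquad\text{for all } i\text{ and all } s\in K^\star.\tag{5}$$

An agent is *passive* if $f_i=0$ and $g_i=0$. Adding passive agents changes none of $f^\star$, $K^\star$ and $f^\dagger$.

**Proposition 3.6.** Take any instance with at least two agents. Place them on a cycle, with a passive agent between any two consecutive ones, and activate the even and odd links in turn. On this network, every algorithm that is violation-free on $\mathcal R_2$ satisfies $\sum_if_i(x_i(T))\ge f^\dagger$ for all $T$.

*Proof.* Apply Lemma 3.4 with $\rho=0$. We show by induction that all budgets vanish on $K^\star$.

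Each contact joins an original agent $i$ to a passive agent $j$. After the contact, (B2) gives $b_j\succeq0$. By (B1) and the induction hypothesis, $b_{is}\le0$ for $s\in K^\star$. By (B2) there is $x\in X_i$ with $g_i(x)\preceq b_i$. Since $K^\star$ is locked, $g_{is}(x)=0$ on $K^\star$. Hence $b_{is}=b_{js}=0$ on $K^\star$.

At round $T$, (B2) shows that the outputs satisfy (5). They also satisfy the coupling constraint, so their cost is at least $f^\dagger$. ∎

**Example 3.7.** Take two agents with $X_i=[0,1]$, $\bar x_i=0$, $f_i(x)=1-x$, and

$$g_1(x)=x\,(\tfrac12,-1),\qquad g_2(x)=x\,(-1,\tfrac12).$$

The point $(1,1)$ is strictly feasible and optimal, with $f^\star=0$. However, $K^\star=\{1,2\}$ and (5) forces $x=(0,0)$, so $f^\dagger=2$. On the four-agent network of Proposition 3.6, these two agents can never leave their starting points.

A positive margin makes $K^\star$ empty, because $g_{is}(\bar x_i)=0$ for all $i$ and all $s\in K^\star$. The second obstruction is that a small margin has to circulate many times.

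**Proposition 3.8.** Let $S\ge2$, $B\ge2$ and $0\le\zeta\le1/8$, and let $N\ge16$ be a multiple of $8$. There is a linear instance with $N$ agents and margin $\zeta$ with the following property. For every algorithm that is $\rho$-safe at round $T$ on $\mathcal R_B$, there is a rewired ring on which, with $k=\lceil T/B\rceil$,

$$\operatorname{err}(T)\ \ge\ \frac18\exp\Big(-\frac{3072\,\zeta k}{N^2}\Big)-\rho\Big(1+\frac{192\,k}{N^2}\Big).\tag{6}$$

*Proof.* It suffices to treat $S=2$, since further components can be set equal to $-\zeta$.

*Step 1: the instance.* Write $N=4n=8m$ and $c=1-4\zeta\in[1/2,1]$. All agents have $X_i=[0,1]$ and $\bar x_i=0$.

| Agents | Number | $f_i(x)$ | $g_i(x)$ |
|---|---|---|---|
| group $I_1$ | $n$ | $1-x$ | $-\zeta\mathbf 1+x(1,-c)$ |
| group $I_2$ | $n$ | $1-x$ | $-\zeta\mathbf 1+x(-c,1)$ |
| relays | $2n$ | $0$ | $-\zeta\mathbf 1$ |

Since $N\zeta=n(1-c)$, the point with all $x_i=1$ is feasible. So $f^\star=0$.

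*Step 2: the relays hold little.* Let $w_i=b_i+\zeta\mathbf 1$, with the budgets of Lemma 3.4. Relays have $w_i\succeq0$, and $\sum_iw_i=(n(1-c)+N\rho)\mathbf 1$. Define

$$P=cn+\sum_{i\in I_1}w_{i2},\qquad Q=n-\sum_{i\in I_2}w_{i2},\qquad H=\sum_{\text{relays}}w_{i2}.$$

Conservation of the second component gives

$$P+H=Q+N\rho.\tag{7}$$

Take points $x_i$ as in (B2), and let $E_l=\sum_{i\in I_l}(1-x_i)$ for $l=1,2$. The second component of (B2) gives $P\ge cE_1\ge0$ and $Q\le E_2$. Summing the first component over all agents gives $cE_2\le E_1+N\rho$. Combining these with (7), at all times

$$H\le(c^{-2}-1)P+(1+c^{-1})N\rho\le24\zeta P+3N\rho.\tag{8}$$

*Step 3: the network.* Arrange each of $I_1$ and $I_2$ as a fixed path. Its odd links are active in the first round of each window and its even links in the second. The two ends of each path are then free in the second round.

Split the relays into two *chains* of $2m$ agents, and call $w_{i2}$ the *holding* of relay $i$. We reorder each chain by its holdings, in the spirit of the sorting adversaries used in load balancing (Dinitz et al., 2017).

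- In the first round of a window, sort the chain by increasing holding. Match ranks $2j-1$ and $2j$ to form pair $j$, for $j=1,\dots,m$.
- After this round each pair has a poorer and a richer member, with ties broken arbitrarily. In the second round, match the richer member of pair $j$ to the poorer member of pair $j+1$. Match the poorer member of pair $1$ to an end of $I_2$, and the richer member of pair $m$ to an end of $I_1$.

The two chains use different ends, so every window forms a single cycle. Budgets depend only on the past, so this defines a network in $\mathcal R_B$.

*Step 4: a chain conducts slowly.* Fix one chain. Let $H_0$ be its total holding, and let $D$ be the net amount of the second component that it has passed to $I_2$ so far. At the start of a window, let $U_l$ be $D$ plus the sum of the $l$ smallest holdings, and put $V_j=U_{2j}$. Primes denote values at the end of the window.

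Consider the set formed by pairs $1,\dots,j-1$ and the poorer member of pair $j$. After the first round, its total holding plus $D$ is at most $(V_{j-1}+V_j)/2$. In the second round its members meet only one another or $I_2$, so this quantity is unchanged. Therefore

$$U'_{2j-1}\le\tfrac12(V_{j-1}+V_j),\qquad j=1,\dots,m.$$

The sequence $U'_l$ is convex in $l$. It is also nondecreasing, because holdings are nonnegative. Hence

$$V_0'\le\tfrac12(V_0+V_1),\qquad V_j'\le\tfrac14(V_{j-1}+2V_j+V_{j+1})\quad(1\le j<m).$$

Let $r=\lfloor m/2\rfloor$ and

$$\Phi=\frac{V_0/2+V_1+\dots+V_r}{r+1/2},$$

so that $D\le\Phi\le D+H_0$. The inequalities above telescope. Moreover, pair $r+1$ holds no more than any later pair at the start of the window. This gives

$$\Phi'-\Phi\le\frac{V_{r+1}-V_r}{4(r+1/2)}\le\frac{H_0}{4(r+1/2)(m-r)}\le\frac{H_0}{m^2}.\tag{9}$$

*Step 5: conclusion.* Index the two chains by $1$ and $2$, and put $Z=Q(0)+N\rho-\Phi_1-\Phi_2$. Since $Q=Q(0)-D_1-D_2$, equation (7) gives

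$$P\le Z\le Q+N\rho.$$

By (8) and (9),

$$Z'\ge(1-a)Z-\frac{3N\rho}{m^2},\qquad a=\frac{24\zeta}{m^2}\le\frac34 .$$

Initially $Z\ge P\ge cn\ge N/8$. Also $1-a\ge e^{-2a}$ for $0\le a\le3/4$. At round $T$ we may take the outputs as the points in (B2). Their cost is then at least

$$E_2\ge Q\ge Z-N\rho\ge\frac N8e^{-2ak}-\frac{3N\rho k}{m^2}-N\rho .$$

Substituting $m=N/8$ gives (6). ∎

The bound also says how much relaxation a fast algorithm needs. If $\rho\le1/32$ and $\zeta+\rho>0$, then guaranteeing $\operatorname{err}(T)\le1/32$ requires $k\ge N^2/(6144(\zeta+\rho))$.

## 4. The Slack Governor Method

In this section we show that both obstructions are sharp.

### 4.1 Distributed algorithm derivation

By Theorem 3.1, we may as well keep explicit budgets. An arbitrary reference algorithm proposes targets $\hat x_i\in X_i$, which need not be jointly feasible. The agents average their unused budgets $\sigma_i$. Each agent moves a small fraction of the remaining way to its target whenever it can pay for the step. The principle is that of a reference governor in constrained control (Garone et al., 2017).

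A *run* has parameters $L\in\mathbb N$ and $\alpha\in(0,1/2]$. It starts from points $z_i\in X_i$ and slacks such that

$$\sigma_i\succeq0,\qquad\sum_i\big(g_i(z_i)+\sigma_i\big)=0.\tag{10}$$

The default start is $z_i=\bar x_i$ and $\sigma_i=-g_i(\bar x_i)$.

---

**Distributed Algorithm: Slack Governor (one run, at agent $i$)**

**Processor states:** $\sigma_i$ and $e_i$, with $e_i=1$ initially. Let $d_i=g_i(\hat x_i)-g_i(z_i)$.

**Evolution** (for $2L$ rounds):

- **Gather** $\sigma_j$ and $\deg_j$ from the current neighbors.
- **Compute** $\sigma_i\leftarrow\sum_jW_{ij}\sigma_j$.
- **Update** (last $L$ rounds only): if $\sigma_i-\alpha e_id_i\succeq0$, set $\sigma_i\leftarrow\sigma_i-\alpha e_id_i$ and then $e_i\leftarrow(1-\alpha)e_i$.

**Result:** $x_i=e_iz_i+(1-e_i)\hat x_i$.

---

The *governed algorithm* performs consecutive runs with $L=1,2,4,\dots$, in parallel with the reference. Each run starts afresh and takes the current outputs of the reference as its targets. The agents output the result of the last completed run, or $\bar x_i$ if there is none. The governor adds $S+1$ numbers to each message.

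### 4.2 Convergence

We first prove two properties of a single run.

**Lemma 4.1.** On every network, connected or not, the result of a run is feasible for (2). Moreover, $f_i(x_i)\le f_i(\hat x_i)+e_i$.

*Proof.* Averaging and updating both preserve $\sigma_i\succeq0$ and

$$\sum_i\big(g_i(z_i)+(1-e_i)d_i+\sigma_i\big)=0.\tag{11}$$

By convexity $g_i(x_i)\preceq g_i(z_i)+(1-e_i)d_i$, which gives feasibility. The cost bound follows from convexity and $0\le f_i\le1$. ∎

**Lemma 4.2.** Let the network and $\kappa$ be as in Lemma 2.4. Let $0<\zeta\le1$ and $\nu\ge0$, and suppose that

$$\sum_ig_i(z_i)\preceq-N\zeta\mathbf 1,\qquad\sum_ig_i(\hat x_i)\preceq N\nu\mathbf 1 .$$

Components in which all $d_i$ vanish may be omitted from these two conditions. Suppose also that the initial slacks satisfy $\|\sigma_i\|_\infty\le R$, that $2^{L/\kappa}\ge16R/\zeta$, and that $\alpha\le\zeta/(256\kappa)$. Then the run ends with

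$$e_i\le\max\{(1-\alpha)^L,\ 4\nu/\zeta\}\qquad\text{for all }i.$$

*Proof.* An omitted component never blocks an update. Fix any other component, and regard $\sigma$ and $d$ as vectors in $\mathbb R^N$.

Suppose that all agents have accepted the first $l-1$ updates. Let $\sigma(l)$ be the slack vector obtained if they also accept the $l$-th, and put $e(l)=(1-\alpha)^l$. By (11), the average of $\sigma(l)$ is at least $\zeta e(l)-\nu$.

Unroll the recursion and use Lemma 2.4 with $\|d\|_\infty\le2$. Each entry of $\sigma(l)$ differs from the average by at most

$$4R\,2^{-(L+l)/\kappa}+8\alpha\sum_{r=0}^{l-1}e(l-1-r)\,2^{-r/\kappa}.$$

We have $1-\alpha\ge1-1/(4\kappa)\ge2^{-1/(2\kappa)}$. So the first term is at most $\zeta e(l)/4$. Also $e(l-1-r)\le2e(l)\,2^{r/(2\kappa)}$ and $\sum_{r\ge0}2^{-r/(2\kappa)}\le4\kappa$. So the second term is at most $64\alpha\kappa\,e(l)\le\zeta e(l)/4$.

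Every entry of $\sigma(l)$ is therefore at least $\zeta e(l)/2-\nu$. All agents accept the $l$-th update if $e(l)\ge2\nu/\zeta$. Either all $L$ updates are accepted, or the first refusal occurs at a step $l$ with $e(l-1)\le2e(l)<4\nu/\zeta$. Since $e_i$ never increases, the claim follows. ∎

**Theorem 4.3.** Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon\in(0,1/2]$. Govern any reference algorithm, using the default start and $\alpha=\min\{1/2,\ln(1/\varepsilon)/L\}$. The governed algorithm is violation-free on all networks.

Suppose further that the network is $B$-connected with degree at most $\Delta$, and that the margin is at least $\zeta>0$. Let the reference have error at most $\hat\varepsilon(t)$ and satisfy $\sum_ig_i(\hat x_i(t))\preceq N\nu(t)\mathbf 1$, with $\nu(t)\ge0$. Then, for all $T\ge2048\,\kappa\,\zeta^{-1}\ln(1/\varepsilon)$,

$$\operatorname{err}(T)\le\varepsilon+\max_{T/8\le t\le T}\Big(\hat\varepsilon(t)+\frac{4\nu(t)}{\zeta}\Big).$$

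*Proof.* Feasibility follows from Lemma 4.1, since all agents change their outputs in the same round.

The run with parameter $L$ starts after round $2L-2$ and ends at round $4L-2$. The last run completed by round $T$ therefore has $L>T/8\ge256\kappa\zeta^{-1}\ln(1/\varepsilon)$. Its targets were taken at a time in $[T/8,T]$. This run satisfies the hypotheses of Lemma 4.2 with $R=1$, and $(1-\alpha)^L\le\varepsilon$. The cost bound of Lemma 4.1 completes the proof. ∎

We can now state the two characterizations. The first needs no margin.

**Theorem 4.4.** Let Assumptions 2.1 and 2.2 hold.

1. There is an algorithm, violation-free on all networks, whose cost converges to $f^\dagger$ on every network that is $B$-connected for some $B$.
2. For every instance with at least two agents there is a $2$-connected network, with passive agents added, on which no algorithm that is violation-free on $\mathcal R_2$ ever has cost below $f^\dagger$.
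3. We have $f^\dagger=f^\star$ if $S=1$ or if the margin is positive. For $S=2$ one can have $f^\dagger>f^\star$ in a linear problem that satisfies Slater's condition.

*Proof.* Part 2 is Proposition 3.6.

For part 3, a positive margin gives $K^\star=\emptyset$. If $S=1$ and $K^\star=\{1\}$, then every $g_i$ is nonnegative on $X_i$, so (5) already follows from the coupling constraint. The last claim is Example 3.7.

For part 1, the agents run a background process that creates slack. It starts from $z_i=\bar x_i$ and $\sigma_i=-g_i(\bar x_i)$. In each round the slacks are averaged with the weights $W$. Agent $i$ then looks for $x\in X_i$ with

$$g_i(x)\preceq g_i(z_i)+\sigma_i,$$

where the inequality is strict in some component in which $\sigma_i$ is zero. If there is such an $x$, the agent replaces $z_i$ by $(z_i+x)/2$ and resets $\sigma_i$ so that $g_i(z_i)+\sigma_i$ is unchanged.

By convexity, this preserves (10) and strictly enlarges the support of $\sigma_i$. Averaging never shrinks a support, since $W_{ii}\ge1/2$. So the supports and the points $z_i$ are eventually constant. By $B$-connectivity, the final supports are all equal. Let $K$ be their complement.

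For $s\in K$, all slacks have always been zero. Hence $g_{is}(z_i)+\sigma_{is}$ has kept its initial value, and $g_{is}(z_i)=0$.

The set $K$ is locked. Otherwise, some agent $i$ would have $x\in X_i$ with $g_{is}(x)\le0$ on $K$, strictly for some $s\in K$. The slacks outside $K$ are positive, so $z_i+\theta(x-z_i)$ would trigger another replacement for small $\theta>0$. Thus $K\subseteq K^\star$.

For the reference, use Proposition 2.5 to compute $K^\star$ and a solution $\hat x$ of (2) with the constraints (5). Start each run of the governor from a copy of the current background state, and take $\alpha=\min\{1/2,L^{-1/2}\}$. By Lemma 4.1, this algorithm is violation-free on all networks.

In all sufficiently late runs, the following hold.

- For $s\in K$ we have $g_{is}(\hat x_i)=0=g_{is}(z_i)$, so $d_{is}=0$.
- For $s\notin K$, the sum $\sum_ig_{is}(z_i)$ is a fixed negative number.
- The initial slacks are at most $N$, by (10).

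So Lemma 4.2 applies for large $L$, with $\nu=0$, $R=N$, $\Delta=N$ and some fixed $\zeta>0$. It gives $e_i\le\exp(-\sqrt L)$. The outputs converge to $\hat x$, whose cost is $f^\dagger$. ∎

For the second characterization, fix $S$, $N$, $B$, $\Delta$, $\zeta$ and $\varepsilon$. Let $T^\star$ be the least $T$ for which some algorithm, violation-free on all networks, guarantees $\operatorname{err}(t)\le\varepsilon$ for all $t\ge T$. The guarantee must cover all instances with at most $N$ agents and margin at least $\zeta$, on all $B$-connected networks of degree at most $\Delta$.

**Theorem 4.5.** Let Assumptions 2.1 and 2.2 hold. There are absolute constants $c_1,c_2>0$ such that, for $S\ge2$, $B\ge2$, $\Delta\ge1$, $N\ge64$, $0<\zeta\le1/8$ and $0<\varepsilon\le1/16$,

$$c_1\,\frac{BN^2}{\zeta}\ln\frac1\varepsilon\ \le\ T^\star\ \le\ c_2\,\Delta\,\frac{BN^2}{\zeta}\ln\frac1\varepsilon .$$

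The lower bound remains valid if feasibility is required only at the deadline and only on rewired rings. The upper bound is attained without knowledge of $N$, $B$, $\Delta$ or $\zeta$.

*Proof.* For the upper bound, apply Theorem 4.3 to the exact reference. It has $\hat\varepsilon(t)=\nu(t)=0$ for $t\ge4BN$, and $T/8\ge\kappa\ge4BN$ in the range of that theorem.

For the lower bound, apply Proposition 3.8 with $\rho=0$ and $N'=8\lfloor N/8\rfloor$ agents. It gives

$$\Big\lceil\frac TB\Big\rceil\ge\frac{N'^2}{3072\,\zeta}\ln\frac1{8\varepsilon}.$$

The right-hand side exceeds $2$, so $T\ge\frac B2\lceil T/B\rceil$. Finally, $N'\ge N/2$ and $\ln\frac1{8\varepsilon}\ge\frac14\ln\frac1\varepsilon$. ∎

The exact reference transmits problem data, which the model allows. With a reference that uses short messages, Theorem 4.3 still applies, and its bound contains the error and violation of that reference.

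## 5. Role of the Network Assumptions

Theorem 3.1 holds on fixed graphs, but the two obstructions need the possibility of rewiring. We show this by averaging solutions of local subproblems, an idea familiar from local linear programming (Kuhn et al., 2006).

**Proposition 5.1.** Let Assumptions 2.1 and 2.2 hold. For every $r\ge1$ there is an algorithm that is $0$-safe at round $2r$ on all fixed graphs. On connected ones it satisfies $\operatorname{err}(2r)\le\delta:=N\|W^r-J\|_\infty$, whatever the margin.

*Proof.* Let $\Omega=W^r$. By averaging probability measures on data for $r$ rounds, agent $j$ learns the problem

$$\min_{x_i\in X_i}\ \sum_i\Omega_{ji}f_i(x_i)\quad\text{subj. to}\quad\sum_i\Omega_{ji}g_i(x_i)\preceq0 .$$

This problem is feasible by Assumption 2.2. The agent computes a solution $x^j$ in which equal data get equal decisions, and stores it as a table indexed by data. The tables, with missing entries set to zero, are averaged for $r$ more rounds. Agent $i$ then outputs $x_i=\sum_j\Omega_{ij}x_i^j$. Convexity and the symmetry of $\Omega$ show that the outputs are feasible, and that their total cost is at most the sum of the $N$ local optimal values.

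If $\delta\ge1$ the error bound is trivial. Otherwise $\theta_i=(1-\delta)/(N\Omega_{ji})\in(0,1]$. For a solution $x^\star$ of (2), the point $\theta_ix_i^\star+(1-\theta_i)\bar x_i$ is feasible for the problem of agent $j$. Its value is at most $f^\star/N+\delta$. ∎

**Remark 5.2.** If upper bounds on $N$ and $B$ can be trusted, the agents can wait until the exact reference is certainly correct and then switch together. Our lower bounds concern algorithms that do not stake feasibility on such knowledge of $N$.

**Remark 5.3.** Suppose that feasibility must also survive the loss of arbitrary messages, unnoticed by their senders. Then the bound $f^\dagger$ holds even with identifiers and a known graph, by the coordinated attack argument (Gray, 1978). If no message is delivered, each output satisfies $g_i(x_i)\preceq0$, since all other agents might be passive. So $g_i(x_i)$ vanishes on $K^\star$. Now restore the messages one at a time, in chronological order. Each restoration changes only the output of the receiver. By feasibility, its constraint values on $K^\star$ are nonpositive, and hence zero. Thus (5) holds in every execution.

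## 6. Conclusions

For deterministic anonymous algorithms, the edge-variable constraints of RSDD describe every way of satisfying coupling constraints on networks of unknown size. This turns questions about all such algorithms into questions about budgets. On time-varying networks with passive relays, relaxation can be avoided exactly when $f^\dagger=f^\star$. With a positive margin, at least two constraints, bounded degrees and $B\ge2$, avoiding it takes $\Theta(BN^2\zeta^{-1}\log(1/\varepsilon))$ rounds. We leave open the dependence on the degree, the case of graphs that are connected in every round, and whether short messages suffice for the optimal time.

## References

Angluin, D. (1980). Local and global properties in networks of processors. *Proc. STOC*.

Bowen, L. (2003). Periodicity and circle packings of the hyperbolic plane. *Geometriae Dedicata*, 102.

Camisa, A., Farina, F., Notarnicola, I., and Notarstefano, G. (2021). Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs. *Automatica*, 131.

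Di Luna, G.A. and Viglietta, G. (2022). Optimal computation in anonymous dynamic networks. arXiv:2207.08061. Conference versions in FOCS 2022 and DISC 2023.

Dinitz, M., Fineman, J., Gilbert, S., and Newport, C. (2017). Load balancing with bounded convergence in dynamic networks. *Proc. IEEE INFOCOM*.

Elek, G. (2010). On the limit of large girth graph sequences. *Combinatorica*, 30.

Falsone, A., Margellos, K., Garatti, S., and Prandini, M. (2017). Dual decomposition for multi-agent distributed optimization with coupling constraints. *Automatica*, 84.

Garone, E., Di Cairano, S., and Kolmanovsky, I. (2017). Reference and command governors for systems with constraints: a survey on theory and applications. *Automatica*, 75.

Gray, J. (1978). Notes on data base operating systems. In *Operating Systems: An Advanced Course*. Springer.

Hattori, T. and Takesue, S. (1991). Additive conserved quantities in discrete-time lattice dynamical systems. *Physica D*, 49.

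Hendrickx, J.M., Olshevsky, A., and Tsitsiklis, J.N. (2011). Distributed anonymous discrete function computation. *IEEE Trans. Automatic Control*, 56.

Kuhn, F., Moscibroda, T., and Wattenhofer, R. (2006). The price of being near-sighted. *Proc. SODA*.

Lakshmanan, H. and de Farias, D.P. (2008). Decentralized resource allocation in dynamic networks of agents. *SIAM J. Optimization*, 19.

Liu, C., Tan, X., Wu, X., Dimarogonas, D.V., and Johansson, K.H. (2024). Achieving violation-free distributed optimization under coupling constraints. arXiv:2404.07609.

Nedić, A., Olshevsky, A., Ozdaglar, A., and Tsitsiklis, J.N. (2009). On distributed averaging algorithms and quantization effects. *IEEE Trans. Automatic Control*, 54.

Notarnicola, I. and Notarstefano, G. (2017). A duality-based approach for distributed optimization with coupling constraints. *IFAC World Congress*. arXiv:1804.09105.

Notarnicola, I. and Notarstefano, G. (2020). Constraint-coupled distributed optimization: a relaxation and duality approach. *IEEE Trans. Control of Network Systems*, 7. arXiv:1711.09221.

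Olshevsky, A. and Tsitsiklis, J.N. (2011). A lower bound for distributed averaging algorithms on the line graph. *IEEE Trans. Automatic Control*, 56.

Ostroy, J.M. and Starr, R.M. (1974). Money and the decentralization of exchange. *Econometrica*, 42.

Wu, X., Magnússon, S., and Johansson, M. (2023). Distributed safe resource allocation using barrier functions. *Automatica*, 153.

Xiao, L. and Boyd, S. (2006). Optimal scaling of a gradient method for distributed resource allocation. *J. Optimization Theory and Applications*, 129.

Yarmoshik, D., Rogozin, A., Kiselev, N., Dorin, D., Gasnikov, A., and Kovalev, D. (2024). Decentralized optimization with coupled constraints. arXiv:2407.02020.
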